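# Nearly Optimal Center Sets Need Linear Size in Any Fixed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(k,\alpha)$-center set is a set of centers, of any size, whose clustering cost is at most $\alpha$ times the optimal cost of $k$ centers. In Euclidean space, $O(k\log n)$ centers achieve some constant $\alpha$ in time $\widetilde O(nd+nk)$. For $k$-means and $k$-median they achieve $\alpha=1+\epsilon$ in time $n^{O(1/\epsilon)}$. We ask whether a larger number of centers can remove $\epsilon$ from this exponent.

Under the Gap Exponential Time Hypothesis it cannot. For every $z\ge1$, computing a $(k,1+\epsilon)$-center set for $(k,z)$-clustering takes time $n^{\Omega(1/\sqrt\epsilon)}$. This holds even when $k$ is polynomially smaller than $n$ and the algorithm may output $\epsilon n/\ln(1/\epsilon)$ centers. The hard instances have dimension $O(\epsilon^{-1/2}\log n)$, and in that dimension the exponent is optimal up to a factor $\log(1/\epsilon)$.

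## 1 Introduction

Large datasets are often compressed by moving every point to a nearby representative. In this use of clustering, the number of representatives is flexible. An algorithm may open many more than $k$ centers, as long as the result is much smaller than the data and about as accurate as the best $k$ centers. This freedom is behind many fast clustering algorithms, and most coreset constructions use it in their first step.

Let $U\subset\mathbb R^d$ contain $n$ points and let $z\ge1$. The $(k,z)$-clustering objective and its optimum are
$$\mathrm{cost}_z(U,V)=\sum_{x\in U}\mathrm{dist}(x,V)^z,\qquad \mathrm{OPT}_k=\min_{C\subset\mathbb R^d,\ |C|\le k}\mathrm{cost}_z(U,C),$$
where distances are Euclidean. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. We follow the terminology of Deng, Song, Wang and Yang [DSWY22].

**Definition 1.1 (Center set).** For $\alpha\ge1$, a finite set $V\subset\mathbb R^d$ is a *$(k,\alpha)$-center set* for $U$ if $\mathrm{cost}_z(U,V)\le\alpha\cdot\mathrm{OPT}_k$.

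The algorithm of [DSWY22] returns a $(k,O(1))$-center set with $O(k\log(n/k))$ points in time $\widetilde O(nd+nk)$. Coresets can be built with error $1\pm\epsilon$ in a comparable time. The known center set algorithms with factor $1+\epsilon$, however, have $1/\epsilon$ in the exponent of their running time. At the other extreme, $V=U$ has cost zero and requires no computation. This suggests the following question:

> *Can a $(k,1+\epsilon)$-center set much smaller than $U$ be computed in a polynomial time whose exponent does not depend on $\epsilon$?*

We show that the answer is no, assuming the Gap Exponential Time Hypothesis (Gap-ETH). For every fixed exponent there is a constant $\epsilon>0$ for which an algorithm must output $\Omega(n)$ centers, on inputs where $n^{1-\Omega(1)}$ centers would suffice.

### 1.1 Related Works

Mettu and Plaxton [MP04] obtain a constant factor with $O(k\log(n/k))$ centers by successive sampling. [DSWY22] accelerates their method with distance sketches. Draganov, Saulpic and Schwiegelshohn [DSS24] later remove the $nk$ term from the time to construct coresets.

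Makarychev, Makarychev, Sviridenko and Ward [MMSW16] study factors close to one. For $k$-means, their results give a factor $1+\epsilon$ with $O(k\log(1/\epsilon))$ centers, using a list of $n^{O(\epsilon^{-2}\log(1/\epsilon))}$ candidates. When the centers must come from an explicit list, even the factor $\alpha=1$ can be reached in polynomial time with $O(k\log n)$ centers [CKNY08, You25].

With exactly $k$ centers, Euclidean $k$-means is APX-hard [ACKS15, LSW17]. Almost optimal conditional lower bounds in terms of $k$ and $\epsilon$ appear in [CKSS26, KM26]. The closest work to ours is by Bhattacharya, Goyal and Jaiswal [BGJ21]. Under the Unique Games Conjecture, they show that APX-hardness survives with $\beta k$ centers, for $\beta<1.28$ in $k$-means and $\beta<1.015$ in $k$-median. APX-hardness cannot extend to $k\log n$ centers, because that problem is solvable in polynomial time for each fixed $\epsilon$.

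| Reference | Objective | Factor | Centers | Time |
|---|---|---|---|---|
| [MP04] | $k$-median | $O(1)$ | $O(k\log(n/k))$ | $\widetilde O(ndk)$ |
| [DSWY22] | constant $z$ | $O(1)$ | $O(k\log(n/k))$ | $\widetilde O(nd+nk)$ |
| [MMSW16] | $k$-means | $1+\epsilon$ | $O(k\log(1/\epsilon))$ | $n^{O(\epsilon^{-2}\log(1/\epsilon))}$ |
| Folklore (Appendix E) | $1\le z\le2$ | $1+\epsilon$ | $O(k\log(n/\epsilon))$ | $n^{O(1/\epsilon)}$ |
| [ACKS15, LSW17] | $k$-means | $1+\Omega(1)$ | $k$ | not polynomial |
| [BGJ21] | $k$-means | $1+\Omega(1)$ | $\beta k$, $\beta<1.28$ | not polynomial |
| **This paper** | every $z\ge1$ | $1+\epsilon$ | $\epsilon n/\ln(1/\epsilon)$ | at least $n^{\Omega(1/\sqrt\epsilon)}$ |

*Table 1. The first four rows are algorithms, and the last three are conditional lower bounds. Polynomial factors in $d$ are omitted in rows three and four.*

### 1.2 Our Contribution

Our first result answers the question for all $z$ at once. The hypotheses are stated in Appendix A.2.

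**Theorem 1.2 (Main result).** *Assume Gap-ETH. There are constants $c,\epsilon_0>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0]$ and every $z\ge1$. No randomized algorithm with running time $O(n^{c/\sqrt\epsilon})$ outputs, with probability $2/3$, a $(k,(1+\epsilon)^z)$-center set of size at most*
$$\epsilon n/\ln(1/\epsilon)$$
*on all sufficiently large inputs with $U\subset\{\pm1\}^d$, $d\le\epsilon^{-1/2}\ln n$ and $k\le n^{1-c\sqrt\epsilon}$.*

In particular, for no function $f$ can one compute $(k,1+\epsilon)$-center sets of size $f(\epsilon)\,k\,n^{o(1)}$ in time $f(\epsilon)\,\mathrm{poly}(n,d)$. So the constant factor in [DSWY22] cannot be brought arbitrarily close to one in time $\widetilde O(nd+nk)$.

Our second result is the geometric gap behind this theorem. It also applies to $k$-center and to finding a densest ball.

**Theorem 1.3 (Covering by balls).** *Under the same assumption and restrictions, no randomized algorithm with running time $O(n^{c/\sqrt\epsilon})$ can, given $U$, $k$ and a radius $R$, distinguish the following cases:*

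- *$U$ is covered by $k$ balls of radius $R$.*
- *No ball of radius $(1+\epsilon)R$ contains more than $\epsilon^{-1}\ln(1/\epsilon)$ points of $U$.*

Our last result needs only the ordinary Exponential Time Hypothesis (ETH).

**Theorem 1.4.** *Assume ETH, and let $z\ge1$. No randomized algorithm that receives $\epsilon$ as input computes $(k,1+\epsilon)$-center sets of size $k\cdot\mathrm{poly}(d,\log n,1/\epsilon)$ in time $2^{O(1/\epsilon)}\mathrm{poly}(n,d)$.*

**Remark 1.5.** A standard net argument finds a $(k,(1+\epsilon)^z)$-center set of size $O(k\log(n/\epsilon))$ in time $(1/\epsilon)^{O(d)}\mathrm{poly}(n)$; see Appendix E. In the dimension of Theorem 1.2 this is $n^{O(\epsilon^{-1/2}\log(1/\epsilon))}$, which nearly matches the lower bound.

Several ingredients of the proof are borrowed. Enlarging an instance exponentially, with a square-root loss, is familiar from birthday repetition [AIM14, MR17] and from hardness of the $2\to4$ norm [BBH+12]. Our covering argument is Shannon's random coding argument, applied to a code with a sparse generator matrix as in [WMM10]. The symmetry of that code is the gauge symmetry of spin glasses [Nis01]. What we add is a way to encode the optimum of a constraint system in the number of balls needed to cover a distribution, together with a lower bound that holds for arbitrary real centers.

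## 2 Labelled Parity Systems

This section introduces the problem from which we reduce. A good assignment will give one good center, but a clustering needs exponentially many. We therefore use systems in which each assignment has many symmetric copies.

### 2.1 Formulation of the Labelled Parity Problem

For a vector $x$ and an index set $Q$, write $x^Q=\prod_{i\in Q}x_i$.

**Definition 2.1 (Labelled system).** A *$\Delta$-bounded labelled system* on $[d]$ consists of a family $\mathcal Q$ of distinct four-element subsets of $[d]$, called *tests*, a sign $b_Q\in\{\pm1\}$ for each test, and *labels* $L_1,\dots,L_d$, which are subsets of a finite set $\mathcal A$. Call $Q\subset[d]$ *balanced* if each element of $\mathcal A$ lies in an even number of the labels $L_i$ with $i\in Q$. We require:

1. The labels are nonempty and pairwise distinct.
2. Every test is balanced.
3. Each coordinate lies in at most $\Delta$ tests, and each label meets at most $\Delta$ other labels.

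For $\sigma\in\{\pm1\}^d$, let $\mathrm{val}(\sigma)=\frac1d\sum_{Q\in\mathcal Q}b_Q\sigma^Q$, and let $\mathrm{val}^*=\max_\sigma\mathrm{val}(\sigma)$.

We have $|\mathcal Q|\le\Delta d/4$. Also $\mathrm{val}^*\ge0$, since a uniformly random assignment has expected value zero. By condition 2, for every $y\in\{\pm1\}^{\mathcal A}$ the assignment $(\sigma_iy^{L_i})_{i\in[d]}$ has the same value as $\sigma$.

### 2.2 Hardness of the Labelled Parity Problem

Call a 3-CNF formula *$\gamma_0$-unsatisfiable* if every assignment violates at least a $\gamma_0$ fraction of its clauses.

**Lemma 2.2.** *For every $\gamma_0>0$ there are constants $\Delta,C_1\ge1$ and $\gamma\in(0,1]$, and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $m$ clauses to a $\Delta$-bounded labelled system with $m\le d\le C_1m$ and a rational $v$ with $|v|\le\Delta$. If the formula is satisfiable, then $\mathrm{val}^*\ge v$. If it is $\gamma_0$-unsatisfiable, then $\mathrm{val}^*\le v-\gamma$.*

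*Proof.* See Appendix D. ∎

## 3 Point Distribution

We now turn a labelled system into a distribution $\mu$ on $\{\pm1\}^d$.

### 3.1 Sampling a Point

Fix an integer $\Delta$ and a rational $\gamma\in(0,1]$. Choose a power of two $\nu\le1/\Delta$ small enough that
$$p:=\nu^4\le\frac{\gamma}{4000\Delta^2},\qquad\text{and set}\qquad\theta:=\frac{p\gamma}{10}.$$
In the construction and its analysis, hidden constants depend only on $\Delta$ and $\gamma$. "Small $\lambda$" means that $\lambda$ is below a positive constant of this kind.

> **Algorithm 1: SamplePoint**
> 1. Each coordinate $i$ independently chooses an owner $o_i$. Each test containing $i$ is chosen with probability $\nu$. With the remaining probability, $i$ has no owner.
> 2. Call a test *active* if it owns all four of its coordinates.
> 3. Draw a uniform $s\in\{\pm1\}^d$ and set $x\leftarrow s$.
> 4. For each active test $Q$, reset the last coordinate of $Q$ so that $x^Q=b_Q$.
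> 5. Return $x$.

Active tests are disjoint, and each test is active with probability $p$. Let $\mu$ be the law of the output.

### 3.2 Bounds for Caps

For the uniform distribution on the cube, covering most of the mass by caps $\{x:\langle x,\zeta\rangle\ge\lambda d\}$ with $\|\zeta\|^2=d$ takes about $\exp(d(\lambda^2/2+\lambda^4/12))$ caps. Sign vectors are the best choices of $\zeta$ on this exponential scale, because $\ln\cosh\sqrt s$ is concave in $s$. Under $\mu$, the coefficient $1/12$ becomes approximately $1/12-p\,\mathrm{val}^*$. The next two lemmas make the two directions of this statement precise.

**Lemma 3.1 (Upper bound in every direction).** *Let $\lambda\in(0,1]$ and $\beta=\tanh(\lambda)/(2\lambda)$. For every $u\in\mathbb R^d$,*
$$\ln\mathbb E_{x\sim\mu}\,e^{\langle u,x\rangle}\le\beta\|u\|^2+K,\qquad K:=d\big(\ln\cosh\lambda-\beta\lambda^2+(p\,\mathrm{val}^*+\theta)\lambda^4\big).$$

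*Proof.* See Appendix C.2. ∎

Given $v$ with $|v|\le\Delta$ and $\lambda>0$, define
$$q:=pv-\tfrac1{12},\qquad\Phi(j):=\exp\!\big(d(\lambda^2/2-(q-j\theta)\lambda^4)\big).$$

**Lemma 3.2 (Lower bound for a random direction).** *Suppose $\mathrm{val}^*\ge v$. There are a random vector $\zeta\in\{\pm1\}^d$ and a set $T\subset\{\pm1\}^d$ with $\mu(T)\ge1-e^{-\Omega(d)}$ such that, for every $x\in T$ and every small $\lambda\ge d^{-1/8}$,*
$$\Pr_\zeta[\langle x,\zeta\rangle\ge\lambda d]\ge1/\Phi(2).$$

*Proof.* See Appendix C.4. ∎

## 4 Hard Instance Generation

### 4.1 Choosing the Sample Size

The clustering instance is a sample from $\mu$. We choose its size between the covering numbers of the two cases in Lemma 2.2. When the value is high, the sample has many points per cap. When the value is low, it is too sparse for any ball of the relevant radius to contain more than a few points.

> **Algorithm 2: InstanceGen** (input: a labelled system, $v$, and a rational $\lambda$)
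> 1. Choose integers $k\in[\Phi(3),2\Phi(3)]$ and $n\in[\Phi(4),2\Phi(4)]$.
> 2. Let $U$ consist of $n$ independent outputs of Algorithm 1.
> 3. Return $U$, $k$ and $R=\sqrt{(1-\lambda^2)d}$.

The radii in the two cases differ by a factor $1+\Theta(\lambda^4)$, while $\ln n\approx\lambda^2d/2$. A lower bound of $2^{\Omega(d)}$ therefore becomes $n^{\Omega(1/\lambda^2)}=n^{\Omega(1/\sqrt\epsilon)}$.

### 4.2 Correctness and Running Time

**Theorem 4.1.** *Let $\lambda\ge d^{-1/8}$ be small, and put $\epsilon=\theta\lambda^4$. Algorithm 2 runs in time $n$ times a polynomial in its input length, and*
$$\lambda^2d/4\le\ln n\le\lambda^2d,\qquad n/k\ge e^{\epsilon d}/2.$$
*With probability at least $0.99$, the points are distinct and the following hold.*

1. *If $\mathrm{val}^*\ge v$, then $k$ balls of radius $R$ cover $U$.*
2. *If $\mathrm{val}^*\le v-\gamma$, then every ball of radius $(1+\epsilon)R$ contains at most $\epsilon^{-1}\ln(1/\epsilon)$ points of $U$. Moreover, every $V\subset\mathbb R^d$ with $|V|\le\epsilon n/\ln(1/\epsilon)$ satisfies*
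$$\frac1n\sum_{x\in U}\mathrm{dist}(x,V)\ge(1+2\epsilon)R.$$

*Proof.* See Appendix B.1. Theorems 1.2–1.4 are derived in Appendix B.3. ∎

## 5 Conclusion

Extra centers make the factor $1+\epsilon$ attainable in polynomial time. Under Gap-ETH, the exponent must nevertheless grow polynomially in $1/\epsilon$, even if the number of centers is a small constant fraction of $n$.

Three questions remain open. In unrestricted dimension, the best exponent for $k$-means and $k$-median lies between $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-1})$. Our instances have $k=n^{1-\Theta(\sqrt\epsilon)}$, so we do not obtain a linear lower bound on the size when $k$ is, say, $\sqrt n$. Finally, our constant $\epsilon_0$ is very small, and we do not determine the best factor attainable in time $\widetilde O(nd+nk)$.

# Appendix

**Roadmap.** Appendix A collects the hypotheses and tools. Appendix B proves Theorem 4.1 and the lower bounds. Appendix C proves the two lemmas about $\mu$. Appendix D constructs the labelled systems. Appendix E gives the upper bounds used for comparison.

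## A Preliminaries

### A.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$. The cumulants $\kappa_r$ of a bounded random variable $X$ are defined by $\ln\mathbb E e^{tX}=\sum_{r\ge1}\kappa_rt^r/r!$ near $t=0$.

### A.2 Hypotheses

We use both hypotheses in their forms for bounded-error randomized algorithms.

**Gap-ETH** [Din16, MR17]. There are $\delta_0,\gamma_0>0$ such that satisfiable and $\gamma_0$-unsatisfiable 3-CNF formulas with $m$ clauses cannot be distinguished in time $O(2^{\delta_0m})$.

**ETH** [IPZ01]. There is $\delta_0>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta_0m})$.

Dinur's PCP theorem [Din07] creates a constant gap while increasing the size of a formula by a polylogarithmic factor. Thus ETH implies that, for some $\gamma_0>0$, the gap problem cannot be solved in time $O(2^{m^{0.9}})$.

### A.3 Probability Tools

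**Lemma A.1 (Bounded differences [McD89]).** *Let $f$ be a function of $d$ independent variables, and suppose that changing one variable changes $f$ by at most $B$. Then $\Pr[f<\mathbb Ef-a]\le\exp(-2a^2/(B^2d))$ for all $a>0$.*

A *dependency graph* for variables $Y_1,\dots,Y_d$ is a graph on $[d]$ in which any two disjoint vertex sets with no edge between them index independent families.

**Lemma A.2 (Cumulant bound [FMN16, Chapter 9]).** *Suppose $|Y_i|\le1$ and the variables have a dependency graph of maximum degree at most $\Delta$. Then the cumulants of $\sum_iY_i$ satisfy*
$$|\kappa_r|\le2^{r-1}r^{r-2}(\Delta+1)^{r-1}d.$$

Since $r^r/r!\le e^r$, this gives $|\kappa_r|/r!\le d\,(2e(\Delta+1))^r$.

### A.4 Two Scalar Inequalities

**Lemma A.3.** *Let $\lambda\in(0,1]$, $u\in\mathbb R$, $\beta=\tanh(\lambda)/(2\lambda)$ and $r=\min\{|u^2-\lambda^2|,1\}$. Then*
$$\ln\cosh u\le\ln\cosh\lambda+\beta(u^2-\lambda^2)-r^2/40,\tag{1}$$
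$$|\tanh^4u-\tanh^4\lambda|\le r(r+2\lambda^2).\tag{2}$$

*Proof.* Let $\varphi(s)=\ln\cosh\sqrt s$, so that $\varphi'(\lambda^2)=\beta$. The product formula for $\cosh$ gives
$$\varphi(s)=\sum_{j\ge1}\ln(1+s/a_j),\qquad a_j=\pi^2(j-1/2)^2.$$
Hence $\varphi$ is concave, and on $[0,2]$ we have $\varphi''\le-(\pi^2/4+2)^{-2}\le-1/20$. The tangent at $\lambda^2$ therefore exceeds $\varphi(s)$ by at least $(s-\lambda^2)^2/40$ for $0\le s\le\lambda^2+1$. By concavity, the excess keeps increasing for larger $s$. This proves (1).

The function $s\mapsto\tanh^2\sqrt s$ has both its values and its derivative in $[0,1]$. So $|\tanh^2u-\tanh^2\lambda|\le r$, and consequently $\tanh^2u+\tanh^2\lambda\le r+2\lambda^2$. Multiplying these two bounds proves (2). ∎

## B Correctness of the Reduction

### B.1 Main Result

*Proof of Theorem 4.1.* Since $d\ge\lambda^{-8}$, taking $\lambda$ small also makes $d$ large. We have $|q|\le1$ and $\Phi(j+1)/\Phi(j)=e^{\epsilon d}$, which give the bounds on $n$ and $n/k$. Each point is sampled in polynomial time.

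Given the owners, a point is uniform on a set of at least $2^{3d/4}$ vectors. So the probability that two sampled points coincide is at most $n^22^{-3d/4}=e^{-\Omega(d)}$.

**Part 1.** Take $T$ and $\zeta$ from Lemma 3.2. For small $\lambda$, all sampled points lie in $T$ except with probability $e^{\lambda^2d-\Omega(d)}=e^{-\Omega(d)}$. Assume that they do.

Draw $k$ independent copies $\zeta_1,\dots,\zeta_k$ of $\zeta$. The probability that some $x\in U$ has $\langle x,\zeta_j\rangle<\lambda d$ for all $j$ is at most
$$n\exp(-k/\Phi(2))\le\exp(d-e^{\epsilon d})\le\exp(d-e^{\theta\sqrt d})<1,$$
where the first step uses $k\ge\Phi(3)$ and the second uses $\lambda^4\ge d^{-1/2}$. Fix an outcome in which every $x\in U$ has some $j$ with $\langle x,\zeta_j\rangle\ge\lambda d$. For this $j$,
$$\|x-\lambda\zeta_j\|^2=d-2\lambda\langle x,\zeta_j\rangle+\lambda^2d\le R^2.$$
So the balls of radius $R$ around $\lambda\zeta_1,\dots,\lambda\zeta_k$ cover $U$.

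**Part 2.** Assume the conclusion of Lemma B.1 below, and put $R_1^2=R^2+9\epsilon d$. The mean of a set minimizes its sum of squared distances. Hence, for every nonempty $S\subset U$ and every $y\in\mathbb R^d$,
$$\sum_{x\in S}\|x-y\|^2\ge|S|d-\frac1{|S|}\Big\|\sum_{x\in S}x\Big\|^2\ge|S|R_1^2-d\ln(1/\epsilon).$$
Applying this to the set of points within distance $R_1$ of $y$ gives
$$\sum_{x\in U}\big(R_1^2-\|x-y\|^2\big)_+\le d\ln(1/\epsilon)\qquad\text{for every }y\in\mathbb R^d.\tag{3}$$

A point within distance $(1+\epsilon)R$ of $y$ contributes at least $9\epsilon d-3\epsilon R^2\ge6\epsilon d$ to (3). This proves the bound on the number of points in a ball.

For $\rho\ge0$ we have $R_1-\rho\le(R_1^2-\rho^2)_+/R_1$. Summing (3) over $y\in V$ therefore yields
$$\sum_{x\in U}\mathrm{dist}(x,V)\ge nR_1-\frac{|V|\,d\ln(1/\epsilon)}{R_1}\ge n(1+4\epsilon)R-\frac{\epsilon nd}{R}\ge n(1+2\epsilon)R,$$
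where the second step uses $R_1^2\ge(1+9\epsilon)R^2\ge(1+4\epsilon)^2R^2$ and the bound on $|V|$, and the last step uses $d\le2R^2$.

All failure probabilities are $e^{-\Omega(d)}$, so their sum is below $0.01$. ∎

### B.2 Every Subset Has a Short Sum

**Lemma B.1.** *In the setting of Theorem 4.1, suppose $\mathrm{val}^*\le v-\gamma$, and let $x_1,\dots,x_n$ be the sampled points. With probability at least $1-2e^{-d}$, every nonempty $S\subset[n]$ satisfies*
$$\frac1{|S|}\Big\|\sum_{j\in S}x_j\Big\|^2\le|S|\,d(\lambda^2-9\epsilon)+d\ln(1/\epsilon).$$

*Proof.* Fix $S$, and write $s=|S|$ and $Y=\sum_{j\in S}x_j$. Take $\beta$ and $K$ from Lemma 3.1. Let $G$ be an independent standard Gaussian vector in $\mathbb R^d$, and set $\eta=\lambda^3$ and $h^2=(1-\eta)/(2\beta s)$. Then
$$\mathbb E\,e^{h^2\|Y\|^2/2}=\mathbb E_G\mathbb E_Y\,e^{h\langle G,Y\rangle}\le e^{sK}\,\mathbb E_G\,e^{(1-\eta)\|G\|^2/2}=e^{sK}\eta^{-d/2},$$
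where the first and last steps are Gaussian integrals, and the middle step applies Lemma 3.1 to each of the $s$ independent points.

By Markov's inequality, except with probability $n^{-s}e^{-d}$,
$$\frac{\|Y\|^2}{s}\le\frac{4\beta}{1-\eta}\Big(s(K+\ln n)+\frac d2\ln\frac1\eta+d\Big).\tag{4}$$
Since $\sum_{s\ge1}\binom nsn^{-s}\le2$, inequality (4) holds for all $S$ with the stated probability.

It remains to estimate the right side of (4). We have
$$\beta=\tfrac12-\tfrac{\lambda^2}6+O(\lambda^4),\qquad\ln\cosh\lambda-\beta\lambda^2=\tfrac{\lambda^4}{12}+O(\lambda^6).$$
Since $p\gamma=10\theta$, we also have $p\,\mathrm{val}^*+\theta\le pv-9\theta=q+\frac1{12}-9\theta$. Thus
$$K\le d\big((q+\tfrac16-9\theta)\lambda^4+O(\lambda^6)\big).$$
Adding $\ln n\le\ln\Phi(4)+\ln2$ and using $d\ge\lambda^{-8}$ gives
$$K+\ln n\le d\big(\tfrac{\lambda^2}2+(\tfrac16-5\theta)\lambda^4+O(\lambda^6)\big).$$
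Multiplying by $4\beta/(1-\eta)=2-\frac23\lambda^2+O(\lambda^3)$, we obtain, for small $\lambda$,
$$\frac{4\beta(K+\ln n)}{1-\eta}\le d\big(\lambda^2-10\theta\lambda^4+O(\lambda^5)\big)\le d(\lambda^2-9\epsilon).$$

Because $4\beta\le2$, the remaining terms of (4) sum to at most
$$\frac{3d\ln(1/\lambda)+2d}{1-\lambda^3}\le4d\ln(1/\lambda)\le d\ln(1/\epsilon),$$
where the last step uses $\epsilon\le\lambda^4$. ∎

### B.3 Running Time Lower Bounds

*Proof of Theorems 1.2 and 1.3.* Take $\delta_0,\gamma_0$ from Gap-ETH and $\Delta,\gamma,C_1$ from Lemma 2.2. These fix $\theta$. Given a small $\epsilon$, choose a rational $\lambda$ for which $\epsilon':=\theta\lambda^4$ lies in $(\epsilon,2\epsilon]$. Apply Lemma 2.2 and Algorithm 2 to a formula with $m$ clauses. For large $m$, Theorem 4.1 applies with $\epsilon'$ in place of $\epsilon$.

We first check the restrictions on the instance. Since $\lambda^2\ge\sqrt{\epsilon/\theta}$ and $\theta\le1/16$,
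$$d\le\frac{4\ln n}{\lambda^2}\le\frac{\ln n}{\sqrt\epsilon},\qquad k\le2ne^{-\epsilon'd}\le2n^{1-\theta\lambda^2}\le2n^{1-\sqrt{\theta\epsilon}}.$$
So the restrictions hold for large $m$ when $c\le\sqrt\theta/2$.

Suppose an algorithm as in Theorem 1.2 exists, and run it for its allotted time. If the formula is satisfiable, Part 1 of Theorem 4.1 gives $\mathrm{OPT}_k\le nR^z$. By the power mean inequality, a correct output $V$ then satisfies
$$\frac1n\sum_{x\in U}\mathrm{dist}(x,V)\le\Big(\frac{\mathrm{cost}_z(U,V)}n\Big)^{1/z}\le(1+\epsilon')R.$$
If the formula is $\gamma_0$-unsatisfiable, Part 2 shows that every set of the permitted size has average distance at least $(1+2\epsilon')R$. We can therefore distinguish the cases by checking $|V|$ and approximating the average distance. A constant number of repetitions gives bounded error. An algorithm as in Theorem 1.3 distinguishes the cases directly.

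Finally, $\lambda^2\le\sqrt{2\epsilon/\theta}$ and $\ln n\le\lambda^2C_1m$ give
$$n\le\exp\big(C_1\sqrt{2\epsilon_0/\theta}\;m\big),\qquad n^{c/\sqrt\epsilon}\le\exp\big(c\,C_1\sqrt{2/\theta}\;m\big).$$
The total time is a fixed polynomial in $m$ and these two quantities. For small enough $c$ and $\epsilon_0$, chosen independently of $z$, it is $O(2^{\delta_0m})$. This contradicts Gap-ETH. ∎

*Proof of Theorem 1.4.* Use the gap problem supplied by ETH in Appendix A.2. Run the same reduction with $\lambda=1/\lfloor d^{1/8}\rfloor$ and $\epsilon=\theta\lambda^4$. Then
$$1/\epsilon=\Theta(\sqrt d),\qquad\ln n=\Theta(d^{3/4}),\qquad n/k\ge e^{\Omega(\sqrt d)}.$$
The assumed algorithm returns $k\cdot\mathrm{poly}(d)$ centers, which is at most $\epsilon n/\ln(1/\epsilon)$ for large $d$. Since $1+\epsilon\le(1+\epsilon)^z$, the test above decides the gap problem. It takes time $2^{O(m^{3/4})}$, a contradiction. ∎

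## C Properties of the Point Distribution

### C.1 A Sum over Disjoint Tests

Given real weights $w_Q$ and a family $\mathcal F\subset\mathcal Q$, define
$$Z(\mathcal F)=\sum_{\mathcal M}\prod_{Q\in\mathcal M}w_Q,$$
where $\mathcal M$ ranges over subfamilies of $\mathcal F$ whose members are pairwise disjoint. The empty subfamily contributes $1$. We bound $Z$ by the deletion recursion familiar from the local lemma [She85].

**Lemma C.1.** *If $|w_Q|\le p$ for all $Q$, then $Z(\mathcal Q)>0$ and*
$$\ln Z(\mathcal Q)\le\sum_Qw_Q+16\Delta p\sum_Q|w_Q|.$$

*Proof.* We show by induction on $|\mathcal F|$ that $Z(\mathcal F)>0$ and that, for each $Q\in\mathcal F$,
$$\frac{Z(\mathcal F)}{Z(\mathcal F\setminus\{Q\})}=1+w_Q\rho\quad\text{for some }\rho\text{ with }|\rho-1|\le16\Delta p.\tag{5}$$
As $16\Delta p\le1$, such a ratio lies in $[1-2p,1+2p]$.

The base case is $Z(\emptyset)=1$. For the inductive step, let $\mathcal F'$ consist of the tests in $\mathcal F$ disjoint from $Q$. Then
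$$Z(\mathcal F)=Z(\mathcal F\setminus\{Q\})+w_QZ(\mathcal F'),$$
so we take $\rho=Z(\mathcal F')/Z(\mathcal F\setminus\{Q\})$. One passes from $\mathcal F\setminus\{Q\}$ to $\mathcal F'$ by at most $4\Delta$ deletions. The induction hypothesis gives
$$1-8\Delta p\le(1+2p)^{-4\Delta}\le\rho\le(1-2p)^{-4\Delta}\le1+16\Delta p.$$
This proves (5), and positivity follows. To finish, delete the tests of $\mathcal Q$ one at a time and apply $\ln(1+a)\le a$ to each ratio. ∎

### C.2 Upper Bound in Every Direction

*Proof of Lemma 3.1.* Given the owners, $x$ has density $\prod_{Q\text{ active}}(1+b_Qx^Q)$ with respect to the uniform distribution. Any $j$ pairwise disjoint tests are all active with probability $p^j$, and intersecting tests are never both active. Hence the density of $\mu$ is
$$\sum_{\mathcal M}\prod_{Q\in\mathcal M}p\,b_Qx^Q,\tag{6}$$
summed over families of pairwise disjoint tests.

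Put $\tau_i=\tanh u_i$ and $w_Q=p\,b_Q\tau^Q$. Integrating (6) term by term gives
$$\ln\mathbb E\,e^{\langle u,x\rangle}=\sum_i\ln\cosh u_i+\ln Z(\mathcal Q).\tag{7}$$

Let $\sigma_i$ be the sign of $u_i$, chosen arbitrarily when $u_i=0$. Let $r_i=\min\{|u_i^2-\lambda^2|,1\}$, and write
$$\tau^Q=\sigma^Q(\tanh^4\lambda+e_Q).$$
The product $|\tau^Q|$ lies between the smallest and the largest of the numbers $\tau_i^4$ with $i\in Q$. By (2),
$$|e_Q|\le\sum_{i\in Q}r_i(r_i+2\lambda^2).$$
Therefore
$$\begin{aligned}
\ln Z(\mathcal Q)&\le p\,d\,\mathrm{val}(\sigma)\tanh^4\lambda+16\Delta p^2\lambda^4|\mathcal Q|+2p\sum_Q|e_Q|\\
&\le p\lambda^4d\,\mathrm{val}^*+4\Delta^2p^2\lambda^4d+2p\Delta\sum_i(r_i^2+2\lambda^2r_i),
\end{aligned}$$
where the first step uses Lemma C.1 and $16\Delta p\le1$, and the second uses $\mathrm{val}^*\ge0$ and the degree bound.

Substitute this and (1) into (7). Since $2p\Delta\le1/80$, the terms involving $r_i$ sum to at most
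$$-\frac{r_i^2}{80}+4p\Delta\lambda^2r_i\le320\Delta^2p^2\lambda^4.$$
It follows that
$$\ln\mathbb E\,e^{\langle u,x\rangle}\le\beta\|u\|^2+d\big(\ln\cosh\lambda-\beta\lambda^2+(p\,\mathrm{val}^*+324\Delta^2p^2)\lambda^4\big).$$
Our choice of $p$ ensures $324\Delta^2p^2\le\theta$. ∎

### C.3 Typical Points

Fix $\sigma$ with $\mathrm{val}(\sigma)\ge v$. Let $\mathcal B\supset\mathcal Q$ be the family of all balanced four-element sets, and define
$$f(x)=\sum_{Q\in\mathcal B}\sigma^Qx^Q,\qquad T=\{x\in\{\pm1\}^d:f(x)\ge(pv-\theta)d\}.$$

**Claim C.2.** $\mu(T)\ge1-e^{-\Omega(d)}$.

*Proof.* By (6), a four-element set $Q$ has $\mathbb Ex^Q=p\,b_Q$ if it is a test, and $\mathbb Ex^Q=0$ otherwise. Hence $\mathbb Ef=pd\,\mathrm{val}(\sigma)\ge pvd$.

Join two coordinates when their labels meet. Each connected component of a balanced set is balanced. No set of size one or two is balanced, because the labels are nonempty and distinct. So every member of $\mathcal B$ is connected, and each coordinate lies in at most $\Delta\cdot2\Delta\cdot3\Delta=6\Delta^3$ members.

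The point $x$ is a function of the $d$ independent pairs $(o_i,s_i)$ in Algorithm 1. When one pair changes, at most one test containing $i$ is active before the change, and at most one is active after it. Only $x_i$ and the last coordinates of these two tests can change. Thus $f$ changes by at most $36\Delta^3$. Lemma A.1 with $a=\theta d$ proves the claim. ∎

### C.4 Lower Bound for a Random Direction

*Proof of Lemma 3.2.* Let $\xi\in\{\pm1\}$ and $y\in\{\pm1\}^{\mathcal A}$ be uniform and independent, and set
$$\zeta_i=\xi\,\sigma_i\,y^{L_i}.$$
Fix $x\in T$. Condition on $\xi$, and consider $X=\langle x,\zeta\rangle$ as a function of $y$.

**Cumulants.** The labels are nonempty and distinct, so $\kappa_1=0$ and $\kappa_2=d$. In the expansion of $\mathbb EX^4$, a tuple of indices contributes only if its entries can be split into two equal pairs or form a member of $\mathcal B$. Hence
$$\mathbb EX^4=3d^2-2d+24f(x),\qquad\frac{\kappa_4}{24}=f(x)-\frac d{12}\ge(q-\theta)d.$$
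Changing $\xi$ negates $\kappa_3$. At the cost of a factor $1/2$ in probability, we may assume $\kappa_3\ge0$.

The graph that joins coordinates whose labels meet is a dependency graph for the summands of $X$. By Lemma A.2, the cumulant series of $F(t)=\ln\mathbb Ee^{tX}$ converges on a disc of constant radius. It represents $F$ there, since its exponential agrees with the entire function $\mathbb Ee^{tX}$ near zero. For small $t\ge0$, the series and its derivatives give
$$F'(t)=d(t+O(t^2)),\qquad F''(t)\le2d,\qquad F(t)\ge d\big(t^2/2+(q-\theta)t^4-O(t^5)\big).\tag{8}$$

**Change of measure.** We use Cramér's tilting argument. Since $\sqrt d\le\lambda^4d$, the first estimate in (8) gives $t\in(0,2\lambda)$ with
$$F'(t)=\lambda d+2\sqrt d,\qquad t=\lambda+O(\lambda^2).$$
Reweight the law of $X$ by $e^{tX-F(t)}$. Under the new law, $X$ has mean $F'(t)$ and variance $F''(t)\le2d$. By Chebyshev's inequality, it lies in $[\lambda d,\lambda d+4\sqrt d]$ with probability at least $1/2$.

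Returning to the original law, and including the choice of $\xi$, we get
$$\begin{aligned}
\Pr[\langle x,\zeta\rangle\ge\lambda d]&\ge\tfrac14\exp\big(F(t)-t\lambda d-4t\sqrt d\big)\\
&\ge\exp\big(-d(\lambda^2/2-(q-\theta)\lambda^4+O(\lambda^5))\big)\\
&\ge1/\Phi(2).
\end{aligned}$$
The second step uses (8), the inequality $t^2/2-t\lambda\ge-\lambda^2/2$, the estimate $t^4=\lambda^4+O(\lambda^5)$, and $d\ge\lambda^{-8}$. The last step holds for small $\lambda$. Together with Claim C.2, this proves the lemma. ∎

## D Construction of Labelled Systems

*Proof of Lemma 2.2.* For a loopless multigraph $H$ with edge signs $b_e$, let
$$\mathrm{opt}(H)=\max_h\sum_{e=aa'}b_eh_ah_{a'},$$
where $h$ assigns a sign to each vertex. The first two steps below are standard.

**Step 1: a quadratic objective.** For $a,b,c\in\{0,1\}$,
$$a\vee b\vee c=\max_{w\in\{0,1\}}\big(a+b+c-ab-bc-ca+w(a+b+c-2)\big).$$
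Use this identity for each clause with a fresh $w$, pass to $\pm1$ variables, and multiply by four. Each clause now contributes a constant and $O(1)$ monomials of degree one or two with coefficients $\pm1$, allowing repetitions.

Multiply all linear monomials by one new sign variable. This preserves the maximum, because the resulting form is unchanged when all variables are negated. We obtain a signed multigraph $H_0$ with $O(m)$ vertices and edges. Up to a known additive term, $\mathrm{opt}(H_0)$ is four times the maximum number of simultaneously satisfiable clauses.

**Step 2: bounded degree.** Following [PY91], replace each vertex by a cloud with one copy for each incident edge. On each cloud, add a bounded-degree expander multigraph with positive signs. Choose it so that any $j$ copies forming at most half the cloud have at least $j$ edges to the rest of the cloud.

If the minority in a cloud has $j$ copies, flipping them gains at least $2j$ inside the cloud and loses at most $2j$ outside it. So some optimal assignment is constant on each cloud. The new graph $H$ has bounded degree and size $O(m)$, and $\mathrm{opt}(H)$ equals $\mathrm{opt}(H_0)$ plus the number of added edges.

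**Step 3: labels.** Let $\mathcal A$ consist of the vertices and edges of $H$. Create a coordinate for each element of $\mathcal A$, labelled by the corresponding singleton. For each vertex $a$ and incident edge $e$, create a coordinate $(a,e)$ labelled $\{a,e\}$. Use two kinds of tests:

- For each edge $e=aa'$, use $\{a,(a,e),(a',e),a'\}$ with sign $b_e$.
- For each vertex $a$ and each unordered pair of distinct edges $e,e'$ at $a$, use $\{e,(a,e),(a,e'),e'\}$ with sign $+1$.

The labels are nonempty and distinct, and the tests are distinct and balanced. All degrees are bounded because $H$ has bounded degree.

Given $\sigma$, define $h_{a,e}=\sigma_a\sigma_{(a,e)}\sigma_e$. Every choice of the signs $h_{a,e}$ arises from some $\sigma$. A test of the first kind contributes $b_eh_{a,e}h_{a',e}$, and a test of the second kind contributes $h_{a,e}h_{a,e'}$. This is the construction of Step 2 applied to $H$, with a complete graph on each cloud. By the same flipping argument,
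$$\max_\sigma\sum_Qb_Q\sigma^Q=\mathrm{opt}(H)+\#\{\text{tests of the second kind}\}.$$

Finally, add unused coordinates with fresh singleton labels if needed to make $d\ge m$. Then $d\le C_1m$ for a constant $C_1$. Combining the three steps, there is an efficiently computable integer $M$ with $|M|=O(m)$ such that
$$d\cdot\mathrm{val}^*=M-4\cdot(\text{minimum number of violated clauses}).$$
Take $v=M/d$ and a positive rational $\gamma\le\min\{1,4\gamma_0/C_1\}$. Enlarge $\Delta$ so that $|v|\le\Delta$. ∎

## E Upper Bounds

The following statement is folklore, and we include it for comparison. Its second part uses the sampling idea of [IKI94].

**Proposition E.1.** *Fix $z\ge1$ and let $\epsilon\in(0,1/2)$. A $(k,(1+\epsilon)^z)$-center set of size $O(k\log(n/\epsilon))$ can be computed in time $(1/\epsilon)^{O(d)}\mathrm{poly}(n)$. If $z\le2$, it can also be computed in time $n^{O(1/\epsilon)}d$.*

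*Proof.* Farthest-first traversal [Gon85] gives $k$ centers whose covering radius $\varrho$ satisfies $(\varrho/2)^z\le\mathrm{OPT}_k\le n\varrho^z$. We may assume $\varrho>0$.

Suppose a list contains $k$ points of cost at most $(1+\epsilon/2)^z\mathrm{OPT}_k$. Start with the centers above, and repeatedly add the member of the list that lowers the cost most. Cost reductions are subadditive, so each step removes at least a $1/k$ fraction of the excess over those $k$ points. After $O(k\log(n/\epsilon))$ steps the excess is at most $(\epsilon/2)\mathrm{OPT}_k$, which suffices. It remains to construct the lists.

**First list.** Consider each $x\in U$ and each radius $\rho=2^j\epsilon\varrho/(8n)\le2n\varrho$ with integer $j\ge0$. Include an $(\epsilon\rho/8)$-net of the ball of radius $\rho$ around $x$. A grid provides such a net with $(1/\epsilon)^{O(d)}$ points.

An optimal center $y$ that serves some point has $\mathrm{dist}(y,U)\le n\varrho$. So the list has a point within distance $\frac\epsilon4\mathrm{dist}(y,U)+\epsilon\varrho/(8n)$ of $y$. By Minkowski's inequality, replacing all optimal centers in this way gives a cost whose $z$-th root is at most
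$$(1+\epsilon/4)\mathrm{OPT}_k^{1/z}+\epsilon\varrho/8\le(1+\epsilon/2)\mathrm{OPT}_k^{1/z}.$$

**Second list.** For $z\le2$, include all averages of $h=\lceil2/\epsilon\rceil$ input points, allowing repetition. Let $S$ be an optimal cluster with center $y$. If $y\in S$, it is already in the list. Otherwise, first-order optimality shows that $y$ is the mean of $S$ under the weights $\omega_x=\|x-y\|^{z-2}$.

Let $\hat y$ be the average of $h$ independent points of $S$, sampled proportionally to $\omega$. Then
$$\mathbb E\sum_{x\in S}\|x-\hat y\|^z\le\sum_{x\in S}\|x-y\|^z+\frac z2\Big(\sum_{x\in S}\omega_x\Big)\mathbb E\|\hat y-y\|^2=\Big(1+\frac z{2h}\Big)\sum_{x\in S}\|x-y\|^z,$$
where the first step uses concavity of $s\mapsto s^{z/2}$, and the second computes the variance of an average. So some member of the list serves $S$ within a factor $1+\epsilon/2$. ∎
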